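# An Approximate Menger Theorem for Synchronous Multi-Agent Path Planning with Any Number of Crashes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider synchronous agents on an undirected graph, any number of which may crash and become permanent obstacles. Each agent observes only adjacent vertices. We prove that the largest number of agents that can be served together equals, up to a factor polylogarithmic in the graph size, the smallest number of vertices separating every start from its goal. A team meeting this bound, and its plans, can be computed in expected polynomial time. We also give a planner for the entire team, when all starts and goals are distinct and reserved for their owners. It succeeds whenever a necessary cut condition holds with polylogarithmic slack. Both statements fail by a polynomial factor for vertex-disjoint paths, and the second also fails for asynchronous agents.

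## 1 Introduction

A robot that breaks down in a warehouse stays where it stopped, and other robots may learn of it only when they arrive. Okumura and Tixeuil (2023) formalized this situation as *multi-agent path planning with crash faults* (MAPPCF). Plans are prepared offline, crashes are detected locally, and every agent that does not crash must reach its goal.

They showed that finding a solution is NP-hard and that verifying one is co-NP-complete. Their planner prepares a backup path for each relevant crash pattern. It is incomplete, and it fails more often as agents or crashes are added. Their baseline, vertex-disjoint paths, tolerates any number of crashes but never allows two routes to cross. They asked for complete algorithms, and about the benefit of detecting crashes globally.

Behind both questions is a more basic one: *how many agents can a workspace serve safely, and what limits that number?* We answer it, up to a polylogarithmic factor, for synchronous agents on undirected graphs when the number of crashes is unrestricted. The limit is set by small vertex cuts. Below, $N$ is the number of vertices. There are two main contributions.

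**We determine how many agents can be served.** Let $\tau$ be the minimum number of vertices that separate every start from its goal. No subteam of more than $\tau$ agents tolerates arbitrary crashes, even with global information. We compute a subteam of $\tau/\operatorname{polylog}N$ agents, with plans that use only anonymous local detection (Theorem 4). This is a polylogarithmic approximation on every undirected instance. In particular, naming crashed agents or detecting them globally gains at most a polylogarithmic factor. In contrast, the largest number of disjoint paths can be $1$ when $\tau=\Omega(\sqrt N)$.

**We give an approximately complete planner for the entire team.** Suppose that starts and goals are distinct, and that no agent may enter those of another. To tolerate arbitrary crashes, every set $X$ of the remaining vertices must block at most $|X|$ agents. For some $C=\operatorname{polylog}N$, our planner returns either a solution or a set $X$ that blocks more than $|X|/C$ agents (Theorem 5). For asynchronous agents, even $C=\Omega(\sqrt N)$ can be insufficient (Theorem 2).

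Both results use the fact that an agent crashes only once. It may explore a large region, but it blocks a single vertex of it. We replace paths by overlapping regions, each of which stays connected unless many crashes fall into one of a few sets with small boundary. We then ensure that few agents can enter any such set.

Section 2 defines the problem, and Section 3 gives a preliminary analysis. Section 4 constructs the regions, and Section 5 derives the two planners. Sections 6 and 7 discuss related work and open directions. The Appendix proves one lemma.

## 2 Problem Definition

We use the model of Okumura and Tixeuil (2023).

**Instance.** An instance consists of an undirected graph $G=(V,E)$ with $N$ vertices, $n$ agents, and a bound $f$ on the number of crashes. Agent $i$ has a start $s_i$ and a goal $g_i$, called its *terminals*. The starts are pairwise distinct, and so are the goals.

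**Plans and Failure Detectors.** A crashed agent occupies its vertex forever. The other agents are *correct*. A failure detector reports whether each adjacent vertex is vacant, holds a correct agent, or holds a crashed one. The named detector (NFD) also identifies a crashed agent, whereas the anonymous detector (AFD) does not. A *plan* is a finite list of paths with rules for switching between them. A rule may use the current path, the position on it, and the detector.

**Execution Models.** In SYN, agents move or wait in simultaneous steps, and must avoid vertex and swap collisions. In SEQ, an unknown fair schedule activates them one at a time.

**Solution.** A set of plans is a *solution* if, in every execution with at most $f$ crashes, no collision occurs and every correct agent eventually stays at its goal. A solution for $f=n-1$ is *wait-free*. A set of agents is *admissible* if the instance containing only these agents has a wait-free solution.

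**Cuts.** A set $X\subseteq V$ *separates* agent $i$ if it meets every $s_i$–$g_i$ path. It may contain terminals. We write $\tau$ for the minimum size of a set that separates all agents.

When all $2n$ terminals are distinct, an $s_i$–$g_i$ path is *private* if it contains no other terminal. A solution is *private* if no agent ever visits a terminal of another. A set of non-terminal vertices *blocks* $i$ if it meets every private path of $i$.

**Remarks.** Logarithms are binary, and $q=\lceil\log N\rceil$ throughout. By adding isolated vertices, we assume that $N$ exceeds a sufficiently large constant. The set of edges leaving a vertex set $S$ is $\delta(S)$.

"One can compute" refers to a randomized algorithm with expected polynomial running time whose output is always correct. The plans themselves are deterministic, and crashes may be chosen with full knowledge of them.

## 3 Preliminary Analysis

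### 3.1 Necessary Condition

**Theorem 1.** *The following holds in SYN and SEQ, even if every agent observes the whole graph. If an instance has a solution, every set $X$ with $|X|\le f$ separates at most $|X|$ agents. If it has a private solution, every such set of non-terminals blocks at most $|X|$ agents.*

*Proof.* Crash each agent as soon as it stands on $X$. Crashed agents occupy distinct vertices of $X$, so there are at most $|X|\le f$ crashes. An agent separated by $X$ cannot reach its goal without visiting $X$, so it must be among the crashed agents. In a private solution, the same is true of an agent blocked by $X$. ∎

Consequently, every admissible set has at most $\tau$ agents.

### 3.2 Limits of Disjoint Paths and Asynchrony

Disjoint paths can fall far short of this bound. On the $k\times k$ grid, let agent $i$ travel from the left end of row $i$ to the right end of row $k+1-i$. Any two such paths intersect. However, fewer than $k/2$ vertices miss some column and both rows of some agent, so $\tau\ge k/2$.

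There is a similar gap when all agents must be served, and it extends to private solutions in SEQ.

**Theorem 2.** *For each $k\ge2$ there is an instance with $k+1$ agents and $k^2+2k+2$ vertices in which every set $X$ of non-terminals blocks at most $2|X|/k$ agents, but which has no private wait-free solution in SEQ+NFD. In particular, it has no vertex-disjoint paths.*

*Proof.* Take disjoint paths $L_1,\dots,L_k$ of $k$ vertices each. Join $s_0$ to their first vertices and $g_0$ to their last vertices. For $1\le i\le k$, join both $s_i$ and $g_i$ to all of $L_i$. Blocking agent $0$ takes $k$ vertices, and blocking agent $i\ge1$ takes all of $L_i$. Hence blocking $a\ge1$ agents takes at least $k\max(1,a-1)\ge ka/2$ vertices.

At its start, agent $i\ge1$ observes only $L_i$. If $L_i$ stays vacant, the agent must eventually enter it, because all other agents may have crashed at their starts. Activate agents $1,\dots,k$ in turn, and crash each one when it enters its path. Agent $0$ is then blocked. ∎

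### 3.3 Taking Turns

Our planners use synchrony only to let the agents take turns.

**Lemma 1.** *Given an order of the agents and vertex sets $R_i\ni s_i,g_i$, one can compute collision-free plans for SYN+AFD with the following behavior. The agents move one at a time in this order, and $i$ never leaves $R_i$. If, when its turn begins, $G[R_i]$ has an $s_i$–$g_i$ path free of other agents, then $i$ either crashes or ends at $g_i$.*

*Proof.* Give each agent a time slot, for which it waits at its start. During the slot of $i$, the set of vertices occupied by other agents is constant, whoever crashes. Agent $i$ explores the graph induced by the remaining vertices of $R_i$. It stops forever at $g_i$, or at the end of the slot.

Depth-first search takes $2N$ steps but has exponentially many states. To obtain a short list of paths, use a universal exploration sequence (Reingold 2008). This is a sequence $a_1,a_2,\dots$, computable in time polynomial in $N$, with the following property. A walker that enters a vertex by its $j$-th edge at step $t$, and leaves by edge $j+a_t$ modulo the degree, visits all of any connected graph with at most $N$ vertices.

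The detector reveals the available edges. The walker's state consists of $t$ and its last two vertices, so the plan needs only one two-vertex path for each of polynomially many states. ∎

## 4 Crash-Tolerant Regions

This section turns paths of low congestion into regions of low congestion that survive scattered crashes.

A *path system* is a nonempty family $\mathcal P$ of paths, with union $H$, such that:

- each path has an inner vertex, and its two ends, called *ports*, lie on no other path;
- $H$ has at most $N$ vertices other than ports;
- each vertex lies on at most $3q$ paths.

Thus ports have degree one, and $H$ has maximum degree at most $6q$.

For $K\subseteq V(H)$, let $\partial K$ consist of the vertices of $K$ that are ports or have a neighbor outside $K$. Call $K$ a *$b$-window* if $|\partial K|\le b$. A window may be large. The union of a $b$-window and a $b'$-window is a $(b+b')$-window. We also have:

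$$\text{a connected set that contains a port and meets } K \text{ must meet } \partial K. \tag{1}$$

**Theorem 3.** *There is an integer $B=\operatorname{polylog}N$ such that, given a path system, one can compute a family $\mathcal K$ of $N^{O(1)}$ $B$-windows and a set of at least half of the paths, called served. Each served path $\pi$ receives a connected region $R_\pi\subseteq V(H)$ containing its ports, and a $B$-window $K_\pi$, called its critical window. They satisfy:*

*(a) Each vertex lies in at most $B$ regions and at most $B$ critical windows.*

*(b) If $F\subseteq V(H)$ has at most $q$ vertices in each window of $\mathcal K$ and none in $K_\pi$, then the ports of $\pi$ are connected in $H[R_\pi\setminus F]$.*

Part (b) does not bound the total size of $F$. The proof first replaces vertex crashes by edge faults in a highly connected multigraph. It then builds cheap detours in that multigraph.

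### 4.1 From Crashes to Edge Faults

**Lemma 2.** *There is an integer $\mu=\operatorname{polylog}N$ with the following property. Given a path system and an integer $\lambda\ge6q$, put $D=\lambda^2\mu$. One can compute a multigraph $\Gamma$ with fewer than $N^2$ vertices and edges, whose vertices are called hubs. Each port has its own port hub, and each hub $x$ has a set $K(x)\subseteq V(H)$. For $Z\subseteq E(\Gamma)$, let $K(Z)$ be the union of $K(x)$ over all ends $x$ of edges in $Z$. Then:*

*(H1) At least $\lambda$ edges leave each nonempty set of hubs that contains no port hub.*

*(H2) Each hub has degree at most $D$, each $K(x)$ is a $D$-window, and each vertex of $H$ lies in at most $D$ sets $K(x)$.*

*(H3) Each $\pi\in\mathcal P$ is assigned a path $\hat\pi$ in $\Gamma$ between its two port hubs. Each edge lies on at most $D$ of these paths.*

*(H4) For each $F\subseteq V(H)$ there is a set $\hat F\subseteq E(\Gamma)$ such that, for every $Z\subseteq E(\Gamma)$,*
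$$|\hat F\cap Z|\le\mu\,|F\cap K(Z)|.$$
*Moreover, if $Z\setminus\hat F$ connects two distinct port hubs, then $H[K(Z)\setminus F]$ connects their ports.*

The proof is in the Appendix. It is essential that $\mu$ does not depend on $\lambda$. The connectivity of $\Gamma$ can therefore be made much larger than the damage caused by one crash.

### 4.2 Cheap Detours

Fix the parameters
$$\nu=2q,\qquad \kappa=\mu q+1,\qquad \lambda=240\kappa^2\nu^2,$$
and apply Lemma 2. Then $\Gamma$ has fewer than $2^\nu$ vertices and edges. Let $p$ be the number of port hubs.

We will designate certain sets of at most $2\kappa\nu$ edges as *guards*. An edge set is *light* if it has fewer than $\kappa$ edges in every guard. A *link* between hubs $x$ and $y$ is an edge set that still connects them after any light set is removed. A link for an edge is a link between its ends.

Links remain links when more guards are designated. The union of a link from $x$ to $y$ and one from $y$ to $z$ is a link from $x$ to $z$.

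**Lemma 3.** *Given positive weights $w$ on $E(\Gamma)$ with total $W$, one can compute polynomially many guards, a set $E_0$ of at most $20\kappa p$ edges, and a link $Z_e$ for each $e\notin E_0$, such that*
$$\sum_{e\notin E_0}w(Z_e)\le2\lambda W .$$

*Proof.* We maintain a spanning forest $T$ of $\Gamma$ in which every edge has a link. Let $t$ be its number of components. Let $W'\ge W$ be an upper bound on the sum of the weights of its links.

*A. One scale.* We claim that for any real $M\ge t$, all but at most $5\kappa M$ edges of $\Gamma$ can be given links of weight at most $6\kappa\nu W'/M$. Call the other edges *exceptional*.

Put $\theta=W'/M$. Root each tree, and let the length of a tree edge be the weight of its link. Cut the edges that cross a depth in $a+\theta\mathbb Z$. For uniform $a\in[0,\theta)$, at most $M$ edges are cut in expectation, so choose an offset that cuts at most $M$. This leaves at most $2M$ *pieces*, each of depth at most $\theta$. Any two hubs in one piece have a link of weight at most $2\theta$.

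Discard the at most $M$ edges of $\Gamma$ heavier than $\theta$. Contract each piece and delete loops. From the resulting multigraph, successively remove edge sets $Q_1,\dots,Q_\kappa$. Each is maximal among the remaining edges subject to containing no cycle of length at most $2\nu$. Two parallel edges count as a cycle.

Each $Q_j$ has at most $4M$ edges. Otherwise it would have a subgraph of minimum degree three, in which breadth-first search to depth $\nu$ would find more than $2^\nu$ vertices. Declare the heavy edges and the edges of all $Q_j$ exceptional. There are at most $5\kappa M$ of them.

Let $xy$ be any other edge between different pieces. By maximality, each $Q_j$ joins these two pieces by a path of fewer than $2\nu$ edges. Designate the union of these $\kappa$ edge-disjoint paths as a guard. Every light set misses one of the paths.

Complete each path to a connection from $x$ to $y$ by adding a link for every piece it visits. The union over all $\kappa$ paths is a link for $xy$, of weight at most $\kappa\cdot2\nu\cdot3\theta$. This proves the claim.

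*B. Growing the forest.* Begin with no forest edges and $W'=W$. While $t>4p$, apply part A with $M=\lambda t/(40\kappa)\ge t$. Then extend $T$ to a maximal forest using the edges that received links.

Every edge between two new components is exceptional, and there are at most $\lambda t/8$ exceptional edges. By (H1), at most $t/4$ new components contain no port hub. The number of components thus drops to at most $t/4+p<t/2$. The added links have total weight at most
$$t\cdot\frac{6\kappa\nu W'}{M}=\frac{240\kappa^2\nu}{\lambda}W'=\frac{W'}{\nu}.$$
There are at most $\nu$ rounds. At the end $t\le4p$, and we may take $W'=3W$.

*C. All scales.* Keep this forest fixed. For $j=0,\dots,\nu$, apply part A with $M_j=4p\cdot2^j$, and let $E_j$ be the exceptional set. Then $|E_0|\le20\kappa p$.

For $e\notin E_0$, take its link from the largest $j$ with $e\notin E_j$. At most $10\kappa M_j$ edges use index $j$: for $j<\nu$ they all lie in $E_{j+1}$, and for $j=\nu$ we have $|E(\Gamma)|\le M_\nu$. Each of their links weighs at most $18\kappa\nu W/M_j$. The total is at most $180\kappa^2\nu(\nu+1)W\le2\lambda W$. ∎

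### 4.3 Proof of Theorem 3

Let $m=|\mathcal P|$, so that $p=2m$, and put $\rho=12\lambda D$. Start with unit weights on $E(\Gamma)$. While fewer than $m/2$ paths are served, apply Lemma 3 to the current weights and define
$$Y_\pi=E(\hat\pi)\cap E_0,\qquad Z_\pi=Y_\pi\cup\bigcup_{e\in E(\hat\pi)\setminus E_0}Z_e .$$
By (H3),
$$\sum_\pi w(Z_\pi)\le3\lambda DW,\qquad \sum_\pi|Y_\pi|\le40\kappa Dm .$$
Hence at most $m/4$ paths have $w(Z_\pi)>\rho W/m$, and at most $m/4$ have $|Y_\pi|>\rho$. Choose an unserved path of neither kind. Serve it, fix its sets $Y_\pi$ and $Z_\pi$, and multiply the weights on $Z_\pi$ by $1+1/\rho$.

Each step multiplies the total weight by at most $1+1/m$, so the total stays below $2^{\nu+2}$. Since $(1+1/\rho)^\rho\ge2$, each edge belongs to at most $\rho(\nu+2)$ of the fixed sets $Z_\pi$.

Let $\mathcal K$ consist of the sets $K(Z)$ for all guards $Z$ designated in any step, and let $K_\pi=K(Y_\pi)$. Suppose that $F$ is as in (b). By (H4), $\hat F$ has at most $\mu q<\kappa$ edges in each guard, and none in $Y_\pi$. Thus $Z_\pi\setminus\hat F$ connects the ends of every edge of $\hat\pi$. By (H4) again, the ports of $\pi$ are connected in $H[K(Z_\pi)\setminus F]$.

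Taking $F=\emptyset$ shows that one component of $H[K(Z_\pi)]$ contains both ports. Let $R_\pi$ be its vertex set. Then (b) holds.

Finally, put $B=D^2\rho(\nu+2)$. By (H2), each vertex lies in at most $B$ sets $K(Z_\pi)$. This gives (a), since $K(Z_\pi)$ contains both $R_\pi$ and $K_\pi$. Each critical window is a $2\rho D$-window, and each member of $\mathcal K$ is a $4\kappa\nu D$-window. Both bounds are at most $B$. ∎

## 5 Solving MAPPCF

Both planners find a path system, apply Theorem 3, and keep a sparse random sample of the regions. We use two standard facts.

**Multicut rounding** (Garg, Vazirani, and Yannakakis 1996, 2004). There is $\eta=O(\log N)$ with the following property. Suppose that a graph on at most $N$ vertices has nonnegative vertex weights of total $L$, and that every path joining a pair from a given list weighs at least $\theta>0$. Then one can compute a set of at most $\eta L/\theta$ vertices that meets all these paths.

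**Tail bound.** If the probabilities of independent events sum to at most one, then $q$ or more of them occur with probability at most $1/q!=N^{-\omega(1)}$.

### 5.1 Serving as Many Agents as Possible

**Theorem 4.** *For every undirected instance, one can compute a set of at least $\tau/\operatorname{polylog}N$ agents and a wait-free SYN+AFD solution for the instance restricted to them. No set of more than $\tau$ agents is admissible, even with global observation.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, assume $\tau\ge1$.

*A. Finding paths.* Start with unit vertex weights. Repeatedly choose a lightest path among the $s_i$–$g_i$ paths of all agents, and double the weights on it. Stop when the total weight $L$ exceeds $N^2$.

By multicut rounding, the chosen path weighs at most $\eta L/\tau$. Each step therefore multiplies $L$ by at most $1+\eta/\tau$, so there are $\Omega(\tau)$ steps. The final total is at most $2N^2$, so each vertex lies on at most $3q$ chosen paths. In particular, each agent has at most $3q$ of them.

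Keep one path for each agent that has any, and attach a new pendant port at each end. This gives a path system with $m=\Omega(\tau/\log N)$ paths.

*B. Sampling regions.* Apply Theorem 3. By (1) and (a), each $B$-window meets at most $B^2$ regions. Sample each served path independently with probability $\varepsilon=1/(2B^2)$. A sampled path $\pi$ *survives* if no other sampled region meets $K_\pi$. Given that it is sampled, it survives with probability at least $1/2$. The expected number of survivors is thus at least $\varepsilon m/4$.

If some window of $\mathcal K$ meets more than $q$ sampled regions, discard all survivors. By the tail bound and a union bound, this has probability $N^{-\omega(1)}$. The expectation remains at least $\varepsilon m/5$. As there are never more than $m$ survivors, a trial yields at least $\varepsilon m/10$ of them with probability at least $\varepsilon/10$. Repeat until it does.

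*C. Building plans.* Select the agents whose paths survive. For an agent $i$ with path $\pi$, let $R_i$ be $R_\pi$ with all ports removed. Apply Lemma 1 in any order.

When the turn of $i$ begins, each other selected agent occupies one vertex of its own region. The set $F$ of these vertices has at most $q$ members in each window of $\mathcal K$, and none in $K_\pi$. By (b), a path in $R_\pi\setminus F$ joins the ports of $\pi$. Ports have degree one, so its interior is an $s_i$–$g_i$ path in $G[R_i]$ free of other agents. This holds however many agents have crashed. ∎

### 5.2 Serving All Agents

Assume that all $2n$ terminals are distinct. Call an agent *vulnerable* if some set of at most $f$ non-terminals blocks it. This can be tested by a minimum cut computation.

**Theorem 5.** *There is $C=\operatorname{polylog}N$ such that, for every undirected instance with distinct terminals and every $f$, one can compute either*

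- *a private solution in SYN+AFD, or*
- *a set $X$ of non-terminals that blocks more than $|X|/C$ vulnerable agents.*

Take $f=n-1$, and consider the condition that every $X$ blocks at most $|X|/\sigma$ agents. With $\sigma=1$ it is necessary for a private solution, by Theorem 1. With $\sigma=C$ it is sufficient.

*Proof.* Put $r=qB+1$, $k=8qr^2B^2$, and $C=2k\eta$. Until the last paragraph, "agent" means a vulnerable agent.

*A. Finding paths or a cut.* Give unit weight to each non-terminal, and run $k$ rounds. In each round, every agent receives one private path, as follows.

Let $A'$ be the set of agents still waiting in this round, and let $L$ be the total weight. If no agent in $A'$ has a private path, return $X=\emptyset$. Otherwise, let $\theta$ be the least weight of such a path.

- If $\theta>\eta L/(C|A'|)$, apply multicut rounding in $G$ minus the terminals. Use all pairs consisting of a neighbor of $s_i$ and a neighbor of $g_i$, for $i\in A'$. Return the resulting set, which blocks all of $A'$ and has fewer than $C|A'|$ vertices.
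- Otherwise, assign a path of weight $\theta$ to its agent and double the weights on it.

If no cut is returned, the final total weight is at most
$$N\exp\big(k\eta(1+\ln N)/C\big)\le N^2 .$$
Each non-terminal then lies on at most $2q$ paths. Replace the ends of every path by new ports. We obtain a path system with $k$ paths per agent.

*B. Assigning levels.* For $j=1,2,\dots$, let $H_j$ be the union of the paths of the agents that have no level yet. Apply Theorem 3 to these paths, obtaining a family $\mathcal K_j$. Give level $j$ to each agent with at least $k/4$ served paths, and retain its regions.

At least half of the paths are served, so at least a third of the remaining agents receive level $j$. Hence there are at most $2q$ levels. Note that $H_1\supseteq H_2\supseteq\cdots$.

*C. Sampling regions.* Independently, each agent $i$ selects a uniformly random set of $r$ of its served paths. Each is selected with probability at most $4r/k$. Let $K_i$ be the union of their critical windows. If $i$ has level $j$, then $K_i$ is an $rB$-window of $H_j$.

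Fix any $rB$-window $K$ of $H_j$. A region of level at least $j$ is connected in $H_j$ and contains a port of $H_j$. By (1) and (a), at most $2q\cdot B\cdot rB$ such regions meet $K$. Their selection probabilities sum to at most one. Since agents choose independently, with probability $1-N^{-\omega(1)}$ at most $q$ agents of level at least $j$ select a region meeting $K$.

Apply this to every $K\in\mathcal K_j$. Apply it also to $K_i$ for each agent $i$ of level $j$, conditioning on the choice of $i$ and counting only the other agents. By a union bound, all these conditions hold with high probability. Repeat the sampling until they do.

*D. Building plans.* Let $R_i$ consist of $s_i$, $g_i$, and the non-port vertices of the regions selected by $i$. Apply Lemma 1, with higher levels moving first.

Let $i$ have level $j$, and let $F$ be the set of non-terminals occupied when its turn begins. Each vertex of $F$ holds an agent of level at least $j$, inside one of that agent's selected regions. So $F$ has at most $q$ vertices in each window of $\mathcal K_j$, and at most $q$ in $K_i$.

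By (a), $F$ meets the critical windows of at most $qB<r$ of the paths selected by $i$. Applying (b) to a remaining path gives a free $s_i$–$g_i$ path in $G[R_i]$.

Finally, the agents that are not vulnerable move last. Each may use its own terminals and all non-terminals. When its turn begins, only crashed agents occupy non-terminals. There are at most $f$ of them, so it has a free private path. ∎

**Remark.** The sufficient condition forces the terminals of vulnerable agents to have degree at least $C$. On a grid, one can reserve disjoint connected bays around the terminals and apply Theorem 5 with each bay contracted. Each $R_i$ then includes the agent's two bays. Theorem 4 applies to grids directly.

## 6 Related Work

**Path Planning with Faults.** The closest work is that of Okumura and Tixeuil (2023). Their necessary conditions concern paths that avoid the terminals of other agents, following the well-formed instances of Čáp et al. (2015). Theorem 1 instead counts the agents behind a cut. Other studies treat obstacles of unknown status (Shofer, Shani, and Stern 2023), malfunctions that delay agents (Fioravantes et al. 2025), and the isolation of anomalies at runtime (Ogorelysheva et al. 2026). We are not aware of an earlier approximation guarantee or cut characterization for MAPPCF.

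**Disjoint Paths.** Maximum node-disjoint paths has no $2^{O(\log^{1-\epsilon}N)}$-approximation for any fixed $\epsilon>0$, even on grids, unless NP has randomized quasi-polynomial algorithms (Chuzhoy, Kim, and Nimavat 2018). Under that assumption, Theorem 4 shows that allowing agents to switch paths makes the problem easier to approximate.

Polylogarithmic approximations are known when constant congestion is allowed (Chekuri and Ene 2013). Such routings do not tolerate crashes, because one crash on a shared vertex strands another agent.

**Techniques.** Contracting small well-linked clusters to expose high connectivity is an idea from routing with congestion (Andrews 2010; Chuzhoy 2016). Rao and Zhou (2010) showed the value of polylogarithmic edge connectivity for disjoint paths. Lemma 2 adapts these ideas to control the damage from deleted vertices.

Part A of Lemma 3 repeatedly removes greedy spanners (Althöfer et al. 1993), as in the edge-fault-tolerant spanners of Chechik et al. (2010). Our links are related to low-congestion cycle covers (Parter and Yogev 2019). Bodwin, Haeupler, and Parter (2024) also bound faults locally rather than in total. Routing by exponential weights is standard (Garg and Könemann 2007).

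## 7 Conclusion and Discussion

For synchronous agents on undirected graphs, vertex cuts determine up to a polylogarithmic factor how many agents can be served under arbitrary crashes. Up to such a factor, they also determine when the entire team has a private wait-free solution. The plans can be computed without enumerating crash patterns. Three directions remain open.

- **Few crashes.** Theorem 5 is valid for every $f$, but its condition involves cuts of all sizes. Theorem 1 constrains only cuts of size at most $f$. For small $f$, the two do not match.
- **Asynchrony.** Theorem 2 rules out an analogue of Theorem 5 in SEQ. It does not rule out an analogue of Theorem 4.
- **Efficiency.** Our polylogarithmic factors have large exponents, and we do not know whether a constant factor suffices for existence. The agents also move one at a time, so makespan is not optimized.

## Appendix: Proof of Lemma 2

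In this appendix, every bound written as $\operatorname{polylog}N$ or $O(\log N)$ is independent of $\lambda$.

A multigraph is a *$\phi$-expander* if $|\delta(U)|\ge\phi|U|$ for each set $U$ of at most half of its vertices. We use three known results, for graphs of size $N^{O(1)}$. All are algorithmic.

**(F1) Expanders.** For some constant $d$, there are $1$-expanders of maximum degree less than $d$ on any number of vertices (see Hoory, Linial, and Wigderson 2006). For some $\phi=1/\operatorname{polylog}N$, a $u$-vertex graph of maximum degree at most $d$ can be partitioned into induced $\phi$-expanders, with at most $u/12$ edges between parts (Kannan, Vempala, and Vetta 2004).

**(F2) Routing in expanders.** In a $\phi$-expander of maximum degree at most $d$, the edges of any graph of maximum degree at most $d$ on the same vertices can be routed along paths with length and congestion $O(\phi^{-1}\log N)$ (Leighton and Rao 1999).

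**(F3) Well-linked decomposition.** Any vertex set $S^*$ can be partitioned into *routers* $S$, with $|\delta(S)|\le|\delta(S^*)|$ and $\sum_S|\delta(S)|\le2|\delta(S^*)|$. Being a router means that, for any graph of maximum degree at most $d$ on the set $\delta(S)$, one can join the corresponding ends by paths inside $S$ with edge congestion $\operatorname{polylog}N$. This follows from Theorem 3 and property P1 of Chuzhoy (2012), with randomized rounding (Raghavan and Thompson 1987). A single vertex is a router.

*A. The auxiliary graph.* Maintain a partition of $V(H)$ into *clusters*. Each cluster $S$ is a router with $|\delta(S)|\le\lambda$, and each port is a cluster by itself. Initially all clusters are singletons. Every cluster is a $\lambda$-window.

Define a graph $J$ with a vertex $(S,e)$ for each cluster $S$ and each $e\in\delta(S)$. This vertex belongs to $S$, and its *location* is the end of $e$ in $S$. Join the two vertices arising from each $e$ by a *cross edge*. On the vertices of each cluster, place a $1$-expander from (F1). Then $J$ has maximum degree at most $d$, and $O(qN)$ vertices and edges. Each port yields one vertex of $J$, also called a port.

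Give each edge of $J$ an *image*, which is a path in $H$ between the locations of its ends. A cross edge uses the corresponding edge of $H$. An expander edge is routed inside its cluster. Since $H$ has maximum degree at most $6q$, each vertex of $H$ lies in $\operatorname{polylog}N$ images.

The image of a path in $J$ is the union of the images of its edges and the locations of its vertices.

*B. Improving the partition.* Call a set $U\subseteq V(J)$ *loose* if it contains no port and
$$|\delta_J(U)|<\min(\lambda,|U|/3).$$
We show that a loose set lets us decrease $|V(J)|$.

Write $y=|\delta_J(U)|=y_1+y_2$, where $y_1$ counts cross edges and $y_2$ counts expander edges. Let $S^*$ be the union of the clusters that have more than half of their $J$-vertices in $U$. Let $U^*$ be the set of all $J$-vertices of these clusters.

Expansion within each cluster gives $|U\triangle U^*|\le y_2$. Each vertex of $J$ has exactly one cross edge. Therefore
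$$|\delta_H(S^*)|\le y_1+y_2=y<\lambda,\qquad |U^*|\ge|U|-y>2y .$$
The set $S^*$ contains no port. Repartition it by (F3). The new clusters are valid and contribute at most $2y<|U^*|$ vertices to $J$.

Whenever the construction below finds a loose set, we make this improvement and restart. There are $O(qN)$ restarts.

*C. Finding large expanders.* Build a family of disjoint *atoms*, initially empty. An atom is a set of at least $3\lambda$ non-port vertices of $J$ that induces a $\phi$-expander. Let $U$ be the set of non-port vertices outside the atoms. Try to send one unit of flow from every vertex of $U$ to $V(J)\setminus U$, with capacity $6$ on each edge.

If this is impossible, a minimum cut gives $U'\subseteq U$ with $|\delta_J(U')|<|U'|/6$. Partition $J[U']$ by (F1). The parts $P$ satisfy
$$\sum_P|\delta_J(P)|<|U'|/6+2|U'|/12=|U'|/3,$$
so some part has $|\delta_J(P)|<|P|/3$. If $|P|<3\lambda$, it is loose. Otherwise, add it as an atom and try again. Eventually the flow exists.

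*D. Attaching the other vertices.* Make the flow acyclic, and stop it when it first leaves $U$. For $v\in U$ we then have
$$1\le\mathrm{out}(v)=\mathrm{in}(v)+1\le6d.$$
From each $v\in U$, start an independent walk that chooses outgoing edges in proportion to their flow, until it leaves $U$. Each walk is a path. The expected number of walks using an edge equals its flow, which is at most $6$. By Chernoff's bound, with high probability each edge is used $O(\log N)$ times.

To bound the lengths, place mass $\mathrm{out}(v)$ on each $v\in U$ and move it by one step of the walk. The mass at $v$ becomes
$$\mathrm{in}(v)\le\big(1-\tfrac1{6d}\big)\,\mathrm{out}(v).$$
Our walks start with mass $1\le\mathrm{out}(v)$. By linearity and monotonicity, the expected number still in $U$ after $t$ steps is at most $6d|U|(1-\frac1{6d})^t$. So, with high probability, all walks have length $O(\log N)$. Repeat until both bounds hold.

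Call the walk from $v$ its *lead*, and call the last vertex its *root*. A vertex outside $U$ has a one-vertex lead and is its own root. Each vertex is the root of $O(\log N)$ vertices.

*E. Forming hubs.* Split each atom into *groups* of between $3\lambda$ and $6\lambda$ vertices. Make each port a group by itself. Place a $1$-expander from (F1) on each group. Within each atom, route all these expander edges by (F2), and call the resulting paths *group paths*.

The *hub* of a group consists of all vertices whose root lies in that group. Its *routes* are the leads of its vertices and its group paths. Every route has length $\operatorname{polylog}N$, and every vertex of $J$ lies on $\operatorname{polylog}N$ routes. Hence every vertex of $H$ lies in the images of $\operatorname{polylog}N$ routes.

Obtain $\Gamma$ from $J$ by identifying the vertices of each hub and deleting loops. Let $K(x)$ be the union of the clusters that have a $J$-vertex on a route of $x$. It contains the images of those routes. The image of an edge $xy$ of $\Gamma$ lies in $K(x)\cup K(y)$.

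*F. Verifying (H1)–(H3).* Test (H1) by computing a minimum cut between each non-port hub and the set of port hubs. A violation gives a set of at least $3\lambda$ non-port vertices of $J$ with fewer than $\lambda$ outgoing edges. That set is loose, and we restart. So (H1) holds on termination.

A hub has $O(\lambda\log N)$ vertices and routes, and thus degree $O(\lambda\log N)$. The set $K(x)$ is a union of $\lambda\operatorname{polylog}N$ clusters, each a $\lambda$-window. A cluster has at most $\lambda$ vertices in $J$, so it lies in $\lambda\operatorname{polylog}N$ sets $K(x)$. This gives (H2) for a large enough $\mu=\operatorname{polylog}N$.

For (H3), follow $\pi$ in $J$, replacing each passage through a cluster by a path in that cluster's expander. Project this walk to $\Gamma$ and shorten it to a path $\hat\pi$. At most $3q\lambda$ paths of $\mathcal P$ meet any cluster, so each edge lies on at most $3q\lambda\le D$ paths $\hat\pi$.

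*G. Verifying (H4).* Fix $F\subseteq V(H)$. An edge or route is *hit* if its image meets $F$.

In the expander of each group, delete the edges whose group paths are hit. Choose a largest remaining component as the *core*. If $a$ edges were deleted, at most $2a$ vertices of the group lie outside the core. Indeed, each other component contains at most half of the group, so its size is at most the number of deleted edges leaving it.

A vertex of $J$ is *good* if its lead is not hit and its root lies in the core. The locations of any two good vertices of a hub $x$ are connected in $H[K(x)\setminus F]$. In a port hub, the location of each good vertex is connected there to the port.

Let $\hat F$ consist of the edges of $\Gamma$ that, as edges of $J$, are hit or have an end that is not good. A path in $Z\setminus\hat F$ between two port hubs then yields a walk in $H[K(Z)\setminus F]$ between their ports.

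It remains to bound $|\hat F\cap Z|$. Consider the edges of $Z$ and the routes of the hubs incident with $Z$. Their images lie in $K(Z)$, so at most $|F\cap K(Z)|\operatorname{polylog}N$ of them are hit. A hit lead makes one vertex not good. Any $a$ hit group paths exclude at most $2a$ roots from the cores, and so make $O(a\log N)$ vertices not good. Each such vertex has degree at most $d$. Therefore $|\hat F\cap Z|\le\mu|F\cap K(Z)|$ for a large enough $\mu=\operatorname{polylog}N$, independent of $\lambda$. ∎
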